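# Monotone Unimodality Survives Neither Lifting nor Convolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear projections between distribution families with given mean and covariance are known to be surjective under log-concavity, and also under symmetric linear unimodality. We show that surjectivity fails for the monotone unimodal distributions, a classical family lying between the symmetric log-concave and the symmetric linear unimodal ones. For nonsingular covariance, projections onto one dimension are surjective, but projections from dimension $m$ onto dimension $d$ with $2\le d<m$ have nowhere dense image. We describe this image exactly. The same method gives, in every dimension $d\ge2$, two monotone unimodal distributions whose convolution is not monotone unimodal, or even star unimodal about the origin.

## 1 Introduction

A decision maker who knows only the mean and covariance of a random vector $\mathbf R$ can guard against every distribution with these moments. When the loss depends on a few linear combinations $X^T\mathbf R$, one would like to do this analysis in the smaller space. Nothing is lost if every candidate distribution of $X^T\mathbf R$ *lifts* to a candidate distribution of $\mathbf R$. Popescu [1] proved this when $X$ is a vector. Yu, Li, Schuurmans and Szepesvári [2] proved it for matrices, and showed that it persists under symmetry, log-concavity, and symmetric linear unimodality. Such shape constraints are now standard in distributionally robust optimization [3; 4].

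The lift in [2] adds independent noise, and so relies on closure under convolution. For several other notions of unimodality, a footnote in [2] asserts surjectivity only for vectors. This leaves two questions. Can a natural symmetric unimodal family have the projection property for vectors and lose it for matrices? And how far does closure under convolution extend?

We study both questions for *monotone unimodality*, which requires that a symmetric convex set never gain probability as it slides away from the center. Anderson [5] proved this property for symmetric densities with convex level sets. It therefore holds on their closed convex hull, the *central convex unimodal* family, which is closed under linear maps and convolution [6; 7; 8]. Sherman [6] conjectured that the two families coincide. Wells [9] disproved this, using an example proposed by Dharmadhikari and Jogdeo [7]. Convolution with a central convex unimodal factor is known to preserve monotone unimodality [7; 8]. To our knowledge, the case of two monotone unimodal factors has remained undecided, as has the existence of lifts.

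We answer both negatively. In every dimension $d\ge2$, a generic monotone unimodal distribution with a given nonsingular covariance is not a marginal of any monotone unimodal distribution of higher dimension (Theorem 2). In the same dimensions, the family is not closed under convolution (Theorem 3). Each theorem implies that Sherman's conjecture is false, and neither failure can occur for $d=1$. We also give a general lifting criterion (Theorem 1) that does not involve convolution. For nonsingular covariance and full column rank $X$, it removes the symmetry assumption from the linear unimodal case of [2], provided the mode is the mean.

## 2 Lifting and Monotone Unimodality

All means are translated to zero. Throughout, $\Sigma\succ0$, the matrix $X\in\mathbb R^{m\times d}$ has rank $d$ with $1\le d<m$, and $\Sigma_X=X^T\Sigma X$. For a family $\mathcal F$ of distributions in all dimensions, $(0,\Sigma)_{\mathcal F}$ denotes its members with mean zero and covariance $\Sigma$. Random vectors are set in boldface.

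**Theorem 1 (Lifting criterion)** *Let $\mathcal F$ be closed under invertible linear maps, finite mixtures and weak limits. Then $\mathbf r\sim(0,\Sigma_X)_{\mathcal F}$ equals $X^T\mathbf R$ for some $\mathbf R\sim(0,\Sigma)_{\mathcal F}$ if and only if the law of $(\mathbf r,0_{m-d})$ belongs to $\mathcal F$.*

**Proof:** Choose $Y\in\mathbb R^{m\times(m-d)}$ with $Y^T\Sigma X=0$ and $Y^T\Sigma Y=I$. The map $\mathbf R\mapsto(X^T\mathbf R,Y^T\mathbf R)$ is invertible. A lift therefore amounts to a centered vector $(\mathbf r,\mathbf z)$ in $\mathcal F$ with covariance $\operatorname{diag}(\Sigma_X,I)$. If one exists, then $(\mathbf r,\epsilon\mathbf z)$ is in $\mathcal F$, and we let $\epsilon\to0$.

Conversely, choose $a$ with $a^T\Sigma_Xa=1$ and put $\mathbf z=(a^T\mathbf r)\boldsymbol\xi$, where $\boldsymbol\xi$ is uniform on $\{\pm1\}^{m-d}$ and independent of $\mathbf r$. This has the required moments. Given $\boldsymbol\xi$, the vector $(\mathbf r,\mathbf z)$ is an invertible linear image of $(\mathbf r,0)$. ∎

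For example, the distributions whose one-dimensional projections are all unimodal about $0$ are closed under all linear maps, mixtures and weak limits. They have the projection property without any symmetry assumption.

By a *body* we mean a compact convex set with nonempty interior that is symmetric about $0$. We write $B_\rho$ for the closed centered ball of radius $\rho$, and $|C|$ for volume. The average over $C$ is denoted by $\mathbb E_C$.

**Definition 1 ([7])** *A distribution $P$, symmetric about $0$, is **monotone unimodal** if $\lambda\mapsto P(C+\lambda x)$ is nonincreasing on $[0,\infty)$ for every body $C$ and every vector $x$. We denote this family by $M$.*

By monotone limits, the condition extends to all closed symmetric convex sets. Taking preimages shows that $M$ is closed under surjective linear maps. It is clearly closed under mixtures. It is closed under weak limits because $1_C$ is the decreasing limit of the continuous functions $(1-n\operatorname{dist}(\cdot,C))_+$, each a mixture of indicators of bodies. On the line, $M$ is the symmetric unimodal family. In general it lies between the symmetric log-concave¹ and the symmetric linear unimodal families [8].

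**Corollary 1** *A distribution $P\in(0,\Sigma_X)_M$ lifts to $(0,\Sigma)_M$ if and only if*

$$P(K)\le P\big((1-\lambda)K-\lambda K\big)\quad\text{for all compact convex }K\text{ and }\lambda\in[0,\tfrac12].\tag{1}$$

*When $d=1$, every such $P$ lifts.*

**Proof:** Let $\mathbf r\sim P$. Suppose $(\mathbf r,0)$ is monotone unimodal. For a unit vector $e\in\mathbb R^{m-d}$, let $C$ be the convex hull of $K\times\{-e\}$ and $(-K)\times\{e\}$. Then $(\mathbf r,0)\in C+(1-2\lambda)(0,e)$ exactly when $\mathbf r\in(1-\lambda)K-\lambda K$. This gives (1).

Conversely, take a body $C\subset\mathbb R^m$ and a vector $x$, and put $K_\theta=\{y:(y,0)\in C+\theta x\}$. Symmetry gives $K_{-1}=-K_1$, and convexity gives $K_{1-2\lambda}\supseteq(1-\lambda)K_1-\lambda K_1$. So (1) yields $P(K_\theta)\ge P(K_1)$ for $\theta\in[0,1]$, and Theorem 1 applies.

For $d=1$, the two sets in (1) are intervals of equal length, and the second is centered no farther from $0$ than the first. ∎

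To build examples, we turn Definition 1 into a matrix inequality. Say that a smooth even function $F$, of any sign, **passes** the body $C$ if

$$\int_C\nabla^2F\preceq0 .$$

We use two standard facts repeatedly. A compactly supported even log-concave function is, almost everywhere, a mixture of indicators of bodies, namely its level sets. Marginals of log-concave functions are log-concave [10].

**Lemma 1** *A smooth, even, compactly supported density is monotone unimodal if and only if it passes every body.*

**Proof:** Let $F$ be the density and $G(x)=\int_{C+x}F$, an even function. Monotone unimodality makes $0$ a maximizer of $G$, so $\int_C\nabla^2F=\nabla^2G(0)\preceq0$. Conversely,

$$x^T\nabla G(x)=\frac12\int_{-1}^1x^T\nabla^2G(\lambda x)\,x\,d\lambda=\int x^T\nabla^2F(y)\,x\;\Big[\frac12\int_{-1}^11_C(y-\lambda x)\,d\lambda\Big]dy .$$

The bracket is even and log-concave in $y$, so the integral is nonpositive if $F$ passes every body. ∎

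By Anderson's theorem [5], a smooth compactly supported mixture of indicators of bodies passes every body. The next lemma lets us disregard large bodies. Fix a smooth radial function $\psi=e^{-V_0}$ on $\mathbb R^d$ that equals $1$ on $B_1$, is positive exactly for $|y|<8$, and has $\nabla^2V_0\succ0$ for $1<|y|<8$.² Put $\psi_\rho(y)=\psi(y/\rho)$. This function is log-concave, so it passes every body.

**Lemma 2** *Let $h$ be smooth, even and supported in $B_{7\rho}$. For all large $\Lambda$, the function $\Lambda\psi_\rho+h$ is nonnegative and passes every body not contained in $B_{6\rho}$.*

The proof adapts the $L^2$ approach to Prékopa's theorem (see [11]) to a potential that is slightly nonconvex near the origin. It uses the following consequence of the weighted Reilly formula [12]. Let $C$ be a convex body with smooth boundary and $V$ a smooth function on $C$. Put $d\nu=e^{-V}dy$ and $L=\Delta-\nabla V\cdot\nabla$. Every smooth function with $\nu$-integral zero on $C$ equals $L\phi$ for some smooth $\phi$ with vanishing normal derivative, and

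$$\int_C(L\phi)^2d\nu\ \ge\ \int_C\big(\|\nabla^2\phi\|_F^2+\nabla\phi^T\nabla^2V\,\nabla\phi\big)\,d\nu .\tag{2}$$

Convexity of $V$ is not required.

**Proof of Lemma 2:** Scale so that $\rho=1$. For large $\Lambda$ we can write $\psi+h/\Lambda=e^{-V}$ on $\{|y|<8\}$. Here $V=V_0$ outside $B_7$, and $V\to V_0$ in $C^2(B_7)$ as $\Lambda\to\infty$. So there are $c>0$ and $\epsilon_\Lambda\to0$ such that

$$\nabla^2V\succeq-\epsilon_\Lambda I\ \text{ on }B_2,\qquad\nabla^2V\succeq cI\ \text{ on }B_4\setminus B_2,\qquad\nabla^2V\succeq0\ \text{ elsewhere}.$$

Let $C\not\subseteq B_6$. By intersecting with $B_8$ and approximating, we may assume that $C$ has smooth boundary and lies in the interior of $B_8$. It contains a point $y^*$ of norm $6$.

For $y\in C\cap B_2$ and $\tau\in[0,\frac12]$, the point $y_\tau=y+\tau(y^*-y)$ lies in $C\cap B_4$, and $|y_{1/2}|\ge2$. Any smooth vector field $w$ satisfies

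$$|w(y)|^2\le2|w(y_{1/2})|^2+64\int_0^{1/2}\|\nabla w(y_\tau)\|_F^2\,d\tau .$$

The map $y\mapsto y_\tau$ has Jacobian at least $2^{-d}$, and $e^{-V}$ lies between fixed positive constants on $B_4$. Integrating over $y$ gives

$$\int_{C\cap B_2}|w|^2d\nu\le c'\Big(\int_{C\cap(B_4\setminus B_2)}|w|^2d\nu+\int_C\|\nabla w\|_F^2\,d\nu\Big),$$

with $c'$ independent of $C$ and $\Lambda$. Once $c'\epsilon_\Lambda\le\min(c,1)$, it follows that

$$\int_C\big(\|\nabla w\|_F^2+w^T\nabla^2V\,w\big)\,d\nu\ge0\quad\text{for all }w.\tag{3}$$

Fix a vector $u$. The function $\partial_uV$ is odd, so we can solve $L\phi=-\partial_uV$ as above. Integration by parts gives

$$E:=\int_C(\partial_uV)^2d\nu=\int_Cu^T\nabla^2V\,\nabla\phi\,d\nu .$$

Taking $w=\nabla\phi-u$ in (3) and using (2), we obtain $0\le E-2E+\int_C\partial_u^2V\,d\nu$. Hence $\int_C\partial_u^2(e^{-V})=E-\int_C\partial_u^2V\,d\nu\le0$. ∎

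## 3 Application to Linear Projections

We now show that (1) is a real restriction as soon as $d\ge2$.

**Theorem 2 (Failure of the projection property)** *Let $2\le d<m$. There are a distribution $P\in(0,\Sigma_X)_M$ with a smooth compactly supported density, and a convex polytope $K$, such that*

$$P(K)>P\big(\tfrac12(K-K)\big).\tag{4}$$

*This $P$ is not a marginal of any monotone unimodal distribution of higher dimension. Moreover, the image of $(0,\Sigma)_M$ under $X^T$ is closed and nowhere dense in $(0,\Sigma_X)_M$ for the weak topology.*

The reduction of worst-case expectations in [2, Corollary 1] therefore fails for this family. Indeed, with $g=1_K-1_{(K-K)/2}$, inequalities (1) and (4) give

$$\sup_{\mathbf R\sim(0,\Sigma)_M}\mathbb E[g(X^T\mathbf R)]\ \le\ 0\ <\ \sup_{\mathbf r\sim(0,\Sigma_X)_M}\mathbb E[g(\mathbf r)].$$

The example is built from a function of two variables $(s,t)$. Let $p(s)=-s(1-s^2)^2$. Let $k$ be smooth and odd, with $k=1$ on $[\frac12,\infty)$, and with $k'$ log-concave and positive on $(-\frac12,\frac12)$. Define

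$$F(s,t)=p'(s)\int_0^tk+\int_0^tp-Ns^2 .\tag{5}$$

This function is even in each variable. Sliding the square $Q=[-1,1]^2$ vertically does not change its $F$-mass to second order, although $\partial_tF$ is nonzero along most of its top edge. Moving different parts of that edge at different speeds will gain mass.

**Proposition 1** *For each $W>0$ there is an $N$ such that $F$ passes every planar body contained in $B_W$.*

We first deduce the theorem from this proposition.

**Proof of Theorem 2:** Put $\rho=d+2$ and apply Proposition 1 with $W=6\rho$. Regard $F$ as a function on $\mathbb R^d$ that depends on two coordinates. It passes each body $C\subseteq B_{6\rho}$, because the $(s,t)$-marginal of $1_C$ is even and log-concave.

Take a smooth even cutoff $\chi$, equal to $1$ on $B_{6\rho}$ and supported in $B_{7\rho}$. By Lemmas 1 and 2, for some $\Lambda$ the function $f=\Lambda\psi_\rho+\chi F$ is a positive multiple of a monotone unimodal density. On $B_\rho$ it equals $\Lambda+F(s,t)$, which we abbreviate to $f(s,t)$.

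For small $\delta>0$ and small $|\lambda|$, set

$$b(s,\lambda)=1+\lambda-\delta^2\big(|s|-\tfrac12-\delta\lambda\big)_+,$$

$$K_\lambda=\{(s,t):|s|\le1,\ -b(s,-\lambda)\le t\le b(s,\lambda)\}\times[-1,1]^{d-2}\subseteq B_\rho .$$

The function $b$ is jointly concave, and $K_{-\lambda}=-K_\lambda$. Thus $\frac12(K_\lambda-K_\lambda)\subseteq K_0$. Also $\int_{K_\lambda}f=2^{d-2}(G(\lambda)+G(-\lambda))$, where

$$G(\lambda)=\int_{-1}^1\int_0^{b(s,\lambda)}f(s,t)\,dt\,ds .$$

Splitting the outer integral at $|s|=\frac12+\delta\lambda$ shows that $G$ is smooth near $0$, with

$$G''(0)=\int_{-1}^1\partial_tf\big(s,b(s,0)\big)\big(1+\delta^31_{\{|s|>1/2\}}\big)^2ds-2\delta^4f(\tfrac12,1).$$

Since $p$ has a double zero at $1$, we have $\partial_tf(s,b(s,0))=p'(s)+p(b(s,0))=p'(s)+O(\delta^4)$. Using $p(\pm1)=0$ and $p(\frac12)=-\frac9{32}$, we find

$$G''(0)=\tfrac98\delta^3+O(\delta^4).$$

Fix $\delta$ so that this is positive. For small $\lambda\ne0$ we get $\int_{K_\lambda}f>\int_{K_0}f$, which proves (4). An invertible linear map sets the covariance to $\Sigma_X$ and preserves (4).

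If $\mathbf r\sim P$ and some $(\mathbf r,\mathbf z)$ were monotone unimodal, then so would be the limit $(\mathbf r,0)$ of $(\mathbf r,\epsilon\mathbf z)$. This would imply (1), contradicting (4).

The image of $(0,\Sigma)_M$ is closed by Theorem 1. To see that its complement is dense, take any $P'\in(0,\Sigma_X)_M$ and let $P'_\epsilon=P'*\mathcal N(0,\epsilon I)$. This distribution has a bounded density. It is monotone unimodal, because the Gaussian smoothing of $1_C$ is even and log-concave, hence a mixture of indicators of bodies.

Let $P_\tau$ be the law of $\tau\mathbf r$. Under $(1-\epsilon)P'_\epsilon+\epsilon P_\tau$, the mass of $\tau K$ minus the mass of $\frac\tau2(K-K)$ is at least

$$\epsilon\big[P(K)-P(\tfrac12(K-K))\big]-O_\epsilon(\tau^d).$$

This is positive for a small enough $\tau\le\epsilon$. As $\epsilon\to0$, these mixtures converge weakly to $P'$ and their covariances converge to $\Sigma_X$. Linear maps tending to the identity make the covariance exact and preserve the violation of (1). ∎

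**Proof of Proposition 1:** Define

$$A_1=-\mathbb E_C[p'(s)k'(t)],\qquad A_2=-\mathbb E_C[p'(t)],\qquad D=\mathbb E_C[p''(s)k(t)].$$

Then, uniformly over bodies $C\subseteq B_W$,

$$-\mathbb E_C\nabla^2F=\begin{pmatrix}2N+O(1)&-D\\-D&A_1+A_2\end{pmatrix}.$$

It suffices to prove that $A_1,A_2\ge0$ and that, for some constant $c_W$,

$$D^2\le c_W(A_1+A_2).\tag{6}$$

*Step 1: signs.* By Khintchine's theorem [8], a symmetric unimodal variable has the form $\mathbf u\mathbf z$, where $\mathbf u$ is uniform on $[-1,1]$ and $\mathbf z\ge0$ is independent of it. Then

$$-\mathbb E\,p'(\mathbf u\mathbf z)=\mathbb E(1-\mathbf z^2)^2\ge0,\tag{7}$$

with equality only for the uniform law on $[-1,1]$. The $t$-marginal of $1_C$ and the $s$-marginal of $k'(t)1_C$ are even and log-concave. Hence $A_1,A_2\ge0$.

*Step 2: reduction to bodies near $Q$.* Suppose (6) fails. Then there are bodies $C_n\subseteq B_W$ with $D^2>n(A_1+A_2)$. Since $D$ is bounded, $A_1,A_2\to0$. Pass to a subsequence along which $C_n$ converges to a set $C$ in Hausdorff distance, and the uniform laws converge weakly to a law $\pi$ on $C$.

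Symmetric unimodality survives weak limits. By (7), the $t$-marginal of $\pi$ is uniform on $[-1,1]$. So $k'(t)\,d\pi$ is a probability measure, and by (7) its $s$-marginal is also uniform on $[-1,1]$.

Let $\mathbf t$ have the continuous density $k'/2$ and be independent of $\mathbf u$. If $C$ were a segment, it would lie on a line $s=\kappa t$. The $s$-marginal would then be the law of $\kappa\mathbf t$, which is not uniform. So $C$ has interior and $\pi$ is uniform on $C$.

The horizontal chords of $C$ then have constant length for $|t|<1$. By convexity, $C=\{|t|\le1,\ |s-\kappa t|\le w\}$ for some $\kappa$ and $w$. The $s$-marginal is now the law of $\kappa\mathbf t+w\mathbf u$, which has a continuous density on $\mathbb R$ unless $\kappa=0$. Thus $\kappa=0$, $w=1$ and $C=Q$.

*Step 3: bodies near $Q$.* We obtain a contradiction by proving (6) for all bodies $C$ sufficiently close to $Q$. Below, $\lesssim$ hides constants independent of $C$.

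Write the chord of $C$ at height $t$ as $[-v(-t),v(t)]$, with $v$ concave. Let $\ell(t)$ be its length, set to zero when the chord is empty. We may assume $\frac12\le v\le\frac32$ on $[-\frac12,\frac12]$. Since $|C|A_1=2\int k'\,v(1-v^2)^2dt$,

$$\int_{-1/4}^{1/4}|v-1|\,dt\lesssim\sqrt{A_1}.\tag{8}$$

Let $\sigma=-d\ell$ on $(0,\infty)$. This is a nonnegative measure of total mass $\ell(0)\le3$, and $|C|A_2=2\int t(1-t^2)^2d\sigma$. Concavity of $\ell$ gives $\sigma((0,\frac14])\le\sigma((\frac14,\frac12])$. Therefore $\int(1-t)^2d\sigma\lesssim A_2$.

Let $\bar v(t)=v(0)+\kappa t$ be a supporting line of $v$ at $0$, and put $\Pi=\{|t|\le1,\ |s-\kappa t|\le v(0)\}$. For $|t|\le1$, the chord of $C$ lies inside the chord of $\Pi$. By Cauchy–Schwarz,

$$|C\triangle\Pi|=2\int_0^1(\ell(0)-\ell)\,dt+2\int_1^\infty\ell\,dt=2\int|1-t|\,d\sigma\lesssim\sqrt{A_2}.\tag{9}$$

All norms on the space of affine functions are equivalent, so

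$$|\Pi\triangle Q|\le2\int_{-1}^1|\bar v-1|\lesssim\int_{-1/4}^{1/4}|\bar v-1|\le\int_{-1/4}^{1/4}|v-1|+|C\triangle\Pi|.$$

Finally, $\int_Qp''(s)k(t)=0$. Combining this with (8) and (9) gives $|D|\lesssim|C\triangle Q|\lesssim\sqrt{A_1}+\sqrt{A_2}$. ∎

## 4 Application to Convolutions

The linear unimodal case of [2] rests on Wintner's theorem that symmetric unimodal laws on the line are closed under convolution [8, Theorem 1.6]. For monotone unimodality, that theorem holds in no other dimension.

**Theorem 3 (Failure of closure under convolution)** *For every $d\ge2$ there are smooth, compactly supported, monotone unimodal densities $f_+,f_-$ on $\mathbb R^d$ and a coordinate $t$ such that*

$$\partial_t^2(f_+*f_-)(0)>0.$$

*In particular, $f_+*f_-$ increases initially along a ray from the origin. It is neither monotone unimodal nor star unimodal about $0$.*

For even functions,

$$\partial_t^2(f_+*f_-)(0)=-\langle\partial_tf_+,\partial_tf_-\rangle,\tag{10}$$

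where inner products and norms are those of $L^2$. We will add $J$ waves with distinct slopes to one density and subtract them from the other. Their contribution to (10) grows linearly in $J$. However, the boundary of a body can follow only one wave front at a time. This lets us compensate for all the waves with a background whose contribution to (10) stays bounded.

We start in the plane and fix $W=384$. Let $\beta$ be smooth, even and log-concave on $\mathbb R$, equal to $1$ on $[-3,3]$ and supported in $[-4,4]$. Put

$$q(t)=\tfrac12(16-t^2)\beta(t),\qquad\gamma(s,t)=\beta(s)q(t).$$

Both are log-concave, and $q'(t)=-t$ on $[-3,3]$. Let $a$ be a nonzero smooth even function with values in $[0,1]$, supported in $\{1\le|s|\le2\}$. For distinct $\alpha_1,\dots,\alpha_J\in[0,1/W]$, define

$$S_n(t)=\frac{a(t)\cos nt}{n},\qquad h_n(s,t)=\sum_{j=1}^Ja(s)S_n(t-\alpha_js).$$

The support of $h_n$ lies in $Z=\{1\le|s|\le2,\ |t|\le3\}$.

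We first record a bound that is uniform in $n$. With $c=1+\sup|a'|$, the even functions $cq\pm a$ and $cq\pm S_n$ decrease to zero on $[0,\infty)$. Moreover,

$$c^2q(s)q(t)\pm a(s)S_n(t)=\tfrac12\big[(cq+a)(s)\,(cq\pm S_n)(t)+(cq-a)(s)\,(cq\mp S_n)(t)\big].$$

The right side is a mixture of indicators of centered rectangles. Shearing and summing, with $H=c^2\sum_jq(s)q(t-\alpha_js)$, shows that

$$H+h_n\text{ and }H-h_n\text{ are mixtures of indicators of bodies.}\tag{11}$$

Both pass every body. So $|\mathbb E_C\,\partial_t^2h_n|\le M_J:=\sup|\partial_t^2H|$ for all $C$ and $n$.

**Proposition 2** *For each $J$ there is a smooth mixture $\Gamma$ of indicators of bodies, supported in $[-4,4]^2$, such that $\|\partial_t\Gamma\|\le(W+1)\|\partial_t\gamma\|$ and, for both signs,*

$$\limsup_{n\to\infty}\ \sup_{C\subseteq B_W}\mathbb E_C\,\partial_t^2(\Gamma\pm h_n)\le0,\tag{12}$$

*where the supremum is over bodies. Furthermore, $\|\partial_th_n\|^2\to\frac J2\|a\|^4$.*

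**Proof:** We have

$$\partial_th_n=-\sum_ja(s)a(t-\alpha_js)\sin\big(n(t-\alpha_js)\big)+O(1/n).$$

Since the slopes are distinct, the last assertion follows from the Riemann–Lebesgue lemma.

Choose $\tau\in(0,1]$ with $3/(4W\sqrt\tau)\ge M_J$, and put

$$\gamma_\tau(s,t)=\sqrt\tau\,\gamma(4s/\tau,\,t/\tau),\qquad\Gamma=W\gamma+\gamma_\tau .$$

The norm bound holds because $\|\partial_t\gamma_\tau\|^2=\frac\tau4\|\partial_t\gamma\|^2$.

By compactness, it suffices to verify (12) along a subsequence of bodies $C_n\to C$ whose uniform laws converge weakly to some $\pi$. Then $\mathbb E_{C_n}\partial_t^2\Gamma\to\mathbb E_\pi\partial_t^2\Gamma$. Each of the two summands of $\Gamma$ contributes a nonpositive amount to this limit. Under $\pi$, the coordinate $s$ is symmetric unimodal on $[-W,W]$, so

$$\pi(|s|\le x)\ge x/W\qquad(0\le x\le W).\tag{13}$$

*Case 1: $C$ has empty interior.* If $C$ misses $Z$, then $h_n$ vanishes near $C_n$ for large $n$ and we are done. Otherwise $C$ is a segment contained in $\{|t|\le3|s|\}$. On that set $\partial_t^2\gamma_\tau=-\tau^{-3/2}\beta(4s/\tau)$. By (13),

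$$\mathbb E_\pi\partial_t^2\gamma_\tau\le-\frac3{4W\sqrt\tau}\le-M_J,$$

which compensates for $\pm h_n$.

*Case 2: $C$ is a body.* Let $b_n$ and $b$ be the concave functions describing the upper boundaries of $C_n$ and $C$. Write $\theta_{j,n}(s)=b_n(s)-\alpha_js$. By symmetry,

$$\int_{C_n}\partial_t^2h_n=2\int\partial_th_n(s,b_n(s))\,ds=-2\sum_j\int a(s)\,a(\theta_{j,n})\sin(n\theta_{j,n})\,ds+O(1/n).$$

Let $t_j>0$ be the maximum of $b(s)-\alpha_js$, and let $I_j$ be the interval (possibly a point) on which it is attained.

Consider a compact interval that lies in the interior of the domain of $b$ and is disjoint from $I_j$. For large $n$, the derivative $\theta_{j,n}'$ is monotone and uniformly bounded away from zero there. The amplitude $a(s)a(\theta_{j,n})$ has uniformly bounded variation. One integration by parts shows that this interval contributes $O(1/n)$ to the $j$th integral. In the interior of $I_j$ we have $\theta_{j,n}\to t_j$. Since the integrands are bounded by $1$,

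$$\limsup_n|\mathbb E_{C_n}\partial_t^2h_n|\le\frac2{|C|}\sum_ja(t_j)|I_j|.\tag{14}$$

The edge of $C$ above $I_j$ spans a triangle with the origin, of area $t_j|I_j|/2$. These triangles and their reflections have disjoint interiors, so $\sum_jt_j|I_j|\le|C|$. As $a(t_j)\le t_j$, the right side of (14) is at most $2$.

That right side vanishes unless some $t_j\le2$. In that event $|t|\le2+\alpha_jW\le3$ on $C$, and (13) gives

$$W\,\mathbb E_\pi\partial_t^2\gamma=-W\,\mathbb E_\pi\beta(s)\le-3.$$

This proves (12). ∎

It remains to handle large bodies and directions other than $t$, without materially changing (10).

**Proof of Theorem 3:** Write $y=(s,t,z)$ with $z\in\mathbb R^{d-2}$. Multiply $\Gamma$, $h_n$ and $H$ by $\beta(|z|)$, and keep their names. They are now supported in $B_8$, and (11) still holds. So does (12), because the $(s,t)$-marginal of $\beta(|z|)1_C/|C|$ is even and log-concave with integral at most $1$. The norms in Proposition 2 are multiplied by a common positive constant depending only on $d$. We can therefore fix $J$ so that

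$$\lim_n\|\partial_th_n\|^2>\|\partial_t\Gamma\|^2+2 .$$

By Lemma 2, fix $\Lambda$ such that $\Lambda\psi_8-H$ and $\Lambda\psi_{64}-H$ are nonnegative and pass every body not contained in $B_W$. This choice does not depend on $n$. Introduce the smooth even log-concave functions

$$\zeta(y)=\big(32W^2-\tfrac12|y|^2\big)\psi_W(y),\qquad\omega_T(y)=\beta(t/T)\,q\big(|(s,z)|/W\big).$$

For parameters $\eta,N>0$ and $n$, set

$$f_+=\Gamma+h_n+\eta\zeta+\Lambda\psi_8+N\omega_{3W},\qquad f_-=\Gamma-h_n+\eta\zeta+\Lambda\psi_{64}+N\omega_{6W}.$$

Write $\Lambda\psi_\rho\pm h_n=(\Lambda\psi_\rho-H)+(H\pm h_n)$ for $\rho=8,64$. By (11), both $f_+$ and $f_-$ are nonnegative and pass every body not contained in $B_W$.

The functions $\partial_t\psi_8$ and $\partial_t\psi_{64}$ vanish on $B_8$, and their product is zero. The functions $\partial_t\omega_{3W}$ and $\partial_t\omega_{6W}$ are supported where $|t|\in[9W,12W]$ and $|t|\in[18W,24W]$, respectively. All the other summands are supported in $B_{8W}$. Hence, whatever $N$ is,

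$$\langle\partial_tf_+,\partial_tf_-\rangle=\|\partial_t(\Gamma+\eta\zeta)\|^2+\eta\Lambda\langle\partial_t\zeta,\partial_t(\psi_8+\psi_{64})\rangle-\|\partial_th_n\|^2.\tag{15}$$

Fix $\eta$ so small that the first two terms sum to at most $\|\partial_t\Gamma\|^2+1$. Then fix $n$ so large that (15) is negative and the supremum in (12) is at most $\eta/2$ for both signs.

Now let $C\subseteq B_W$ be a body. Since $\nabla^2\zeta=-I$ on $B_W$, the matrix $\mathbb E_C\nabla^2(\Gamma\pm h_n+\eta\zeta)$ has $(t,t)$-entry at most $-\eta/2$. All its entries are bounded uniformly in $C$. On $B_W$, the Hessians of $\omega_{3W}$ and $\omega_{6W}$ both equal $-W^{-2}$ times the orthogonal projection onto the $(s,z)$-coordinates. By the Schur complement criterion, a single large $N$ makes $\Gamma\pm h_n+\eta\zeta+N\omega_T$ pass every such $C$, for $T=3W$ and $T=6W$. The remaining summands $\Lambda\psi_8$ and $\Lambda\psi_{64}$ pass every body.

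Thus $f_+$ and $f_-$ pass every body. After normalization they are monotone unimodal densities by Lemma 1, and (10) gives $\partial_t^2(f_+*f_-)(0)>0$. The convolution does not pass a sufficiently small ball, so it is not monotone unimodal. ∎

## 5 Concluding Remarks

The step from vectors to matrices in the projection property depends on the family. Monotone unimodal distributions are symmetric, form a convex and weakly closed family, and are stable under projections. They always lift from one dimension, yet generically fail to lift from two or more. For worst-case analysis over this family, a loss that depends on a single portfolio can still be treated by univariate symmetric unimodal bounds. With several portfolios, an exact reduction must include the constraints (1).

Our constructions use compactness to choose constants, so we obtain no numerical estimate of the gap in (4). It would be useful to know how large $P(K)-P(\frac12(K-K))$ can be in a given dimension. We also do not know whether the subfamily defined by (1) is closed under convolution.

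## Footnotes

¹ Log-concavity has its usual meaning for measures and densities here, whereas [2] words its definition in terms of distribution functions.

² For $1\le|y|<8$, one may take $V_0(y)=\int_1^{|y|}(|y|-\tau)\,e^{-1/(\tau-1)}(8-\tau)^{-3}\,d\tau$.
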